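\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\dto}{\overset{D}{\to}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\allowdisplaybreaks

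\begin{document}

\title[Conditional Mean Independence in Arbitrary Dimension]{Testing Conditional Mean Independence Using Nearest Neighbor Graphs in Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chatterjee, Niu, and Bhattacharya test conditional mean independence with a studentized sum over the edges of the $K$-nearest neighbor graph. Their null central limit theorem requires a fixed dimension, a fixed $K$, and more than eight moments. In higher dimensions the graph develops hubs, and we show that the size of their test can be close to one when the dimension is of order $\log n$. We give a different studentization that tolerates hubs. Under regularity conditions on the conditional law of the response, the new statistic satisfies a Berry--Esseen bound for every directed graph of out-degree $K$, built from covariates in any space. The bound gives asymptotic normality for all $K=o(n)$, even when in-degrees are proportional to $n$ and the numerator has a non-Gaussian limit. With a floor on the variance estimate, the test controls its asymptotic size whenever the response has four moments, with no assumption on the covariates, the in-degrees, or the heteroskedasticity. In fixed dimension the test is universally consistent, and the original limit theorem also holds with four moments. No moment condition of lower order implies asymptotic normality.
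\end{abstract}

\maketitle

\section{Introduction}

A basic question in regression is whether a covariate $X$ has any effect on the mean of a response $Y\in\R^p$. Given i.i.d.\ observations $(Y_1,X_1),\ldots,(Y_n,X_n)$, this is the problem of testing
\begin{align}\label{eq:H0}
H_0:\ \E[Y\mid X]=\E[Y]\quad\text{almost surely.}
\end{align}
The conditional variance of $Y$ is unrestricted under $H_0$, so tests of independence do not apply. The available methods include the martingale difference divergence \cite{SZ}, whose null limit is not pivotal, and procedures that fit a regression on one part of the sample and test on another \cite{LKSS}.

Chatterjee, Niu, and Bhattacharya \cite{CNB}, following the graph-based measures of dependence in \cite{AC,DGS}, proposed a test that needs neither resampling nor sample splitting. Write $u\to v$ if $X_v$ is one of the $K$ nearest neighbors of $X_u$, and $u\lra v$ if both $u\to v$ and $v\to u$. Sums over either relation run over ordered pairs. Let $\bar d_v$ be the in-degree of $v$, let $\bar Y$ be the sample mean, and put $\hat Z_u=Y_u-\bar Y$. Their statistic and its variance estimate are given by
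\begin{align}
nK\,T_n&=\sum_{u\to v}Y_u^\top Y_v-\frac{K}{n-1}\sum_{u\ne v}Y_u^\top Y_v,\label{eq:Tn}\\
nK^2\hat\sigma_n^2&=\sum_{u\to v}(\hat Z_u^\top\hat Z_v)^2+\sum_{u\lra v}(\hat Z_u^\top\hat Z_v)^2+\sum_{u}(\bar d_u-K)^2(\bar Y^\top\hat Z_u)^2.\label{eq:sigman}
\end{align}
Their main limit theorem \cite[Theorem 4.1]{CNB} states that $\sqrt n\,T_n/\hat\sigma_n\dto N(0,1)$ under $H_0$. It assumes that $X\in\R^d$, that $d$ and $K$ are fixed, that interpoint distances have a continuous law, and that $\E\|Y\|^{8+\delta}<\infty$ for some $\delta>0$.

The dimension enters through the inequality $\bar d_v\le c_dK$, whose constant is exponential in $d$. For high-dimensional or functional covariates, a few observations can be neighbors of a large part of the sample \cite{RNI,HS}. Such observations are called hubs, and limit theorems for graph-based tests usually contain a condition that restricts them \cite{DGS,ZC}. For testing independence in metric spaces, H\"ormann and Strenger \cite{HS} require a maximum degree of order $o_P(n^{1/4})$. For conditional mean independence, the most general result we know is due to Liu, Zhu, Liao, Tian, and Zhou \cite{LZLTZ}. They allow non-Euclidean covariates and growing $K$, and they also adjust for further covariates, which we do not. They split the sample, take a scalar response with bounded conditional fourth moment, and assume that the trace of the fourth power of the symmetrized adjacency matrix is negligible compared with the squared variance of the numerator.

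Conditions of this type make the numerator asymptotically normal, which it need not be when hubs are present \cite{BDMM}. In this paper we show that a test can do without them. The reason is that a hub receives many edges but, like every other vertex, sends only $K$.

\subsection{Summary of Results}

We center the responses and estimate the variance vertex by vertex instead of edge by edge. Given the graph, the resulting statistic $\Psi_n$ takes $O(nKp)$ operations to compute. We prove the following.

\begin{itemize}
\item Under $H_0$ and bounds on the conditional moments, $\Psi_n$ satisfies a Berry--Esseen bound for every graph of out-degree $K$ (Theorem \ref{thm:BE}). If the response has a bounded conditional density and the in-degrees are at most $(1-c)n$, the error is $O((K/n)^{1/14})$, whatever the covariate space.

\item With a floor on the variance estimate, the test has asymptotic size at most $\alpha$ whenever $\E\|Y\|^4<\infty$ and $K=o(n)$. The error bound involves the law of $(Y,X)$ only through the marginal law of $Y$, and it is the same for all graphs (Theorem \ref{thm:level}).

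\item In fixed dimension, $\Psi_n\dto N(0,1)$ under $H_0$ for every law of $X$, every $K=o(n)$, and every response with four moments. The test is consistent against all square integrable alternatives. The same argument proves \cite[Theorem 4.1]{CNB} itself with four moments, with $K=o(\sqrt n)$, and without the continuity assumption (Theorem \ref{thm:fixed}).

\item The test based on $\sqrt n\,T_n/\hat\sigma_n$ can have size close to one in dimension $O(\log n)$, for a binary response independent of $X$. Moreover, the order four of the moment condition and the range $K=o(n)$ are best possible for asymptotic normality of $\Psi_n$ (Proposition \ref{ppn:sharp}).
\end{itemize}

We do not claim that the exponents in the error bounds are optimal. All proofs are in the appendices.

\section{Normal Approximation in the Presence of Hubs}\label{sec:BE}

From now on $X$ takes values in an arbitrary measurable space, $Y$ is not almost surely constant, $\mu=\E[Y]$, and $1\le K\le n-1$. A \emph{$K$-out graph} is a directed graph on $[n]$ without loops in which every vertex has exactly $K$ out-neighbors. It may be any measurable function of $X_1,\ldots,X_n$ and of auxiliary randomness independent of the sample. We write $\cF_n$ for the $\sigma$-algebra generated by the covariates and this randomness. The $K$-nearest neighbor ($K$-NN) graph of any dissimilarity is an example.

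\subsection{The Test Statistic}

Put $A_{uv}=\one\{u\to v\}$ and
\[
\pi_v=\frac{\bar d_v}{n},\qquad w_{uv}=A_{uv}-\pi_v,\qquad S_u=\sum_{v=1}^n w_{uv}Y_v .
\]
Thus $S_u$ is the sum of the responses at the neighbors of $u$, minus the average of these sums over all vertices. Define
\begin{align}\label{eq:stat}
M_n=\sum_{u\to v}\hat Z_u^\top\hat Z_v=\sum_u\hat Z_u^\top S_u,\qquad
\hat V_n=\sum_u(\hat Z_u^\top S_u)^2+\sum_{u\lra v}(\hat Z_u^\top\hat Z_v)^2,\qquad
\Psi_n=\frac{M_n}{\hat V_n^{1/2}} .
\end{align}
If $\hat V_n=0$, then $M_n=0$ and we set $\Psi_n=0$. The rows and columns of $W=(w_{uv})$ sum to zero, so $\Psi_n$ is unchanged when the responses are translated or rescaled. The quantity $M_n/(nK)$ is the first term of $T_n$, evaluated at the centered responses. The next example explains the choice of $\hat V_n$.

\begin{example}\label{ex:blocks}
Fix $K$, let the $Y_u$ be i.i.d.\ $N(0,1)$, and split $[n]$ into two equal blocks. In each block choose $K$ hubs, and let all other vertices of the block point to them. The hubs may point anywhere. Let $\sqrt{2K}\,G_2$ be the difference between the sums of the responses over the two sets of hubs, and let $\sqrt n\,G_1$ be the difference between the sums over the two blocks. Then $G_1$ and $G_2$ are standard normal and asymptotically independent, and
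\[
\frac{M_n}{\sqrt{nK}}=\frac{G_1G_2}{\sqrt2}+o_P(1),\qquad \frac{\hat V_n}{nK}=\frac{G_2^2}{2}+o_P(1).
\]
The numerator is not asymptotically normal and $\hat V_n$ does not concentrate, but $\Psi_n=G_1\operatorname{sign}(G_2)+o_P(1)$ is asymptotically normal. In contrast, $\frac1n\sum_{u\to v}(\hat Z_u\hat Z_v)^2$ approaches half the sum of the squared hub responses. Normalizing $M_n$ edge by edge therefore leaves a non-Gaussian scale mixture, so centering alone is not enough.
\end{example}

\subsection{A Berry--Esseen Bound}

The graph enters our bound through the observable quantities
\begin{align}\label{eq:Delta}
\Delta_v=\bar d_v\Big(1-\frac{\bar d_v}{n}\Big)=\sum_uw_{uv}^2=\frac12\sum_u|w_{uv}|,\qquad \Delta=\sum_v\Delta_v .
\end{align}
The ratio $\Delta/n$ is the expected number of neighbors of one random vertex that are not neighbors of a second, independent one. Hence $\Delta$ is of order $nK$ unless nearly all vertices have nearly the same neighbors.

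\begin{assumption}\label{ass:cond}
Let $Z=Y-\mu$ and $\Sigma(X)=\E[ZZ^\top\mid X]$. We have $\E\|Z\|^2<\infty$, and there are a constant $B\ge1$ and a unit vector $e\in\R^p$ such that, almost surely,
\[
\Sigma(X)\succeq B^{-1}ee^\top\qquad\text{and}\qquad \E[\|Z\|^2ZZ^\top\mid X]\preceq B\,\Sigma(X).
\]
\end{assumption}

For $p=1$ this says that the conditional variance is bounded below and the conditional fourth moment is bounded above. For general $p$ it holds, for instance, if $\E[\|Z\|^4\mid X]$ is bounded and the eigenvalues of $\Sigma(X)$ are bounded below. We write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:BE}
Suppose that $H_0$ and Assumption \ref{ass:cond} hold. There is a constant $C_B$, depending only on $B$, such that for every $K$-out graph, almost surely on $\{\Delta>0\}$,
\begin{align}\label{eq:BE}
\sup_{z\in\R}\big|\P(\Psi_n\le z\mid\cF_n)-\Phi(z)\big|\le C_B\bigg\{\Big(\frac{K^2}{\Delta}\Big)^{1/14}+\Big(\frac{\max_v\Delta_v}{\Delta}\Big)^{1/2}\bigg\}.
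\end{align}
If the conditional law of $e^\top Y$ given $X$ has a density bounded by $B$, the second term can be omitted.
\end{theorem}

The proof is given in Appendices \ref{app:core} and \ref{app:BE}. It has three steps.

\begin{itemize}
\item[(1)] We choose a set of hubs so that the total variance of their responses and the variance-weighted in-degree of every other vertex are bounded by the same number. The edges leaving the hubs are then negligible.

\item[(2)] We condition on the responses at the hubs. The edges entering the hubs become a linear form, and a martingale argument shows that $M_n$ is approximately normal with a random variance $\cV$. The estimate $\hat V_n$ is close to $\cV$, although it is computed without knowledge of the set of hubs.

\item[(3)] A small ball inequality shows that $\cV$ is large compared with the errors in the first two steps.
\end{itemize}

\begin{corollary}\label{cor:clt}
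Suppose that $K=o(n)$, and that $H_0$ and Assumption \ref{ass:cond} hold with a fixed $B$. Then $\Psi_n\dto N(0,1)$ in each of the following cases.
\begin{enumerate}
\item[(a)] The covariate space and the law of $(Y,X)$ vary arbitrarily with $n$, $\P(\max_v\bar d_v\le(1-c)n)\to1$ for some $c>0$, and either $K\to\infty$ or the density condition of Theorem \ref{thm:BE} holds.
\item[(b)] $X$ has a fixed atomless law on a separable metric space, and the graph is the $K$-NN graph.
\end{enumerate}
\end{corollary}

\begin{remark}
For discrete responses the second term in \eqref{eq:BE} cannot simply be dropped. Let $Y$ be a fair coin independent of $X$, fix $K$, and let all edges end in a set of $2K+2$ vertices. Then $\Delta$ can be of order $n$. However, with probability $2^{-2K-1}$ the responses in this set coincide, and then $\Psi_n=0$.
\end{remark}

\subsection{Connections to Earlier Work on Quadratic Forms}

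Bhattacharya, Das, Mukherjee, and Mukherjee \cite{BDMM} showed that vertices of high degree contribute a normal variance mixture to the limit of a quadratic form in i.i.d.\ variables. The idea of separating such vertices is taken from their work. What we add is that, for graphs of out-degree $K$, the mixing variance can be estimated from a single sample and divided out, under unknown heteroskedasticity.

In spatial econometrics, the central limit theorem of Kelejian and Prucha \cite{KP} requires bounded row and column sums. Pesaran and Yang \cite{PY} let the column sums grow at a restricted rate. The form of $\hat V_n$, a sum of squared scores plus a term for reciprocated pairs, also appears in variance estimators for jackknife instrumental variables \cite{CSHNW}. Other routes to a pivotal normal limit change the numerator, by splitting the sample \cite{KR} or by searching for neighbors only among earlier observations \cite{Mart}. The statistic $M_n$ keeps every edge of the graph.

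\section{Testing under a Fourth Moment Condition}\label{sec:test}

Assumption \ref{ass:cond} restricts the conditional law of $Y$, and Theorem \ref{thm:BE} is uninformative when $\Delta$ is small. A floor on the variance estimate removes both restrictions. Let $\hat D=\frac1n\sum_u\|\hat Z_u\|^2$ and
\[
F_n=\sum_{u\to v}\big(\|\hat Z_u\|^2+\hat D\big)\big(\|\hat Z_v\|^2+\hat D\big).
\]
For $\alpha\in(0,1)$, $z_{\alpha/2}=\Phi^{-1}(1-\alpha/2)$, and $\lambda\in[0,1]$, consider the test
\begin{align}\label{eq:test}
\phi_{n,\lambda}=\one\Big\{|M_n|>z_{\alpha/2}\,\max\{\hat V_n,\lambda F_n\}^{1/2}\Big\}.
\end{align}
To measure the tails of the response, put
\begin{align}\label{eq:delta}
U=\frac{\|Y-\mu\|^4}{(\E\|Y-\mu\|^2)^2},\qquad \delta_n=\min_{r\ge0}\Big\{\frac{rK}{n}+\E(U-r)_+\Big\}.
\end{align}
If $\E U<\infty$ and $K=o(n)$, then $\delta_n\to0$. The convergence is uniform over any family of laws in which $U$ is uniformly integrable. If $\E\|Y\|^k<\infty$ for some $k>4$, the choice $r=(n/K)^{4/k}$ gives $\delta_n=O((K/n)^{1-4/k})$.

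\begin{theorem}\label{thm:level}
Suppose that $H_0$ holds and $\E U\le B<\infty$. There is a constant $C_{\alpha,B}$, depending only on $\alpha$ and $B$, such that for every $K$-out graph and every $\lambda\in(0,1]$,
\[
\P(\phi_{n,\lambda}=1)\le\alpha+C_{\alpha,B}\,\lambda^{-1/5}\,\delta_n^{1/11}.
\]
\end{theorem}

The proof is given in Appendix \ref{app:level}. The theorem allows the hubs to be the observations with the largest conditional variances, and it allows the conditional variance to vanish on part of the covariate space. Any fixed $\lambda>0$ gives an asymptotically valid test when $K=o(n)$. If $Y$ has more than four moments, so does $\lambda=1/\log(en/K)$.

\begin{remark}\label{rem:floor}
The floor can make the test conservative. In both cases of Corollary \ref{cor:clt}, however, $F_n/\hat V_n=O_P(1)$ (see Appendix \ref{app:BE}). There the floor is inactive with probability tending to one whenever $\lambda\to0$, and the size tends to $\alpha$.
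\end{remark}

We now return to the setting of \cite{CNB}. To allow ties, attach i.i.d.\ uniform marks $\omega_u\in[0,1]$ to the observations, and rank points $X_v$ at the same distance from $X_u$ by $|\omega_v-\omega_u|$.

\begin{theorem}\label{thm:fixed}
Fix a law of $(Y,X)$ on $\R^p\times\R^d$, and use the Euclidean $K$-NN graph with $K=o(n)$.
\begin{enumerate}
\item[(a)] If $H_0$ holds and $\E\|Y\|^4<\infty$, then $\Psi_n\dto N(0,1)$. Moreover, there is a $\lambda_0>0$, depending on the law, such that $\P(\phi_{n,\lambda}=1)\to\alpha$ uniformly in $\lambda\in[0,\lambda_0]$.
\item[(b)] If $H_0$ holds, $\E\|Y\|^4<\infty$, and $K=o(\sqrt n)$, then $\sqrt n\,T_n/\hat\sigma_n\dto N(0,1)$.
\item[(c)] If $H_0$ fails and $\E\|Y\|^2<\infty$, then $\P(\phi_{n,\lambda}=1)\to1$ uniformly in $\lambda\in[0,1]$.
\end{enumerate}
\end{theorem}

Part (b) contains \cite[Theorem 4.1]{CNB}. The proof is given in Appendix \ref{app:fixed}.

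\begin{remark}
The test also has power in growing dimension. Suppose that $\|Y\|$ is bounded by a constant, and put $g(x)=\E[Y\mid X=x]$. Changing $Y_v$ changes $M_n=\sum_{u,v}w_{uv}Y_u^\top Y_v$ by $O(K+\bar d_v)$. By the Efron--Stein inequality, for any $K$-out graph,
\[
\frac{M_n}{nK}=\frac1{nK}\sum_{u,v}w_{uv}\,g(X_u)^\top g(X_v)+O_P\bigg(\sqrt{\frac{\max_v\bar d_v}{nK}}\bigg),\qquad \hat V_n+F_n=O(nK^2).
\]
Hence the power tends to one if the first term on the right stays away from zero and $\max_v\bar d_v=o_P(nK)$. The latter condition is automatic when $K\to\infty$.
\end{remark}

\section{Sharpness of the Results}\label{sec:sharp}

The next proposition shows that the statistic of \cite{CNB} has to be changed when the dimension grows. It also shows that the moment condition and the requirement $\Delta/K^2\to\infty$ cannot be relaxed. The proof is given in Appendix \ref{app:sharp}.

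\begin{proposition}\label{ppn:sharp}
The following hold.
\begin{enumerate}
\item[(a)] Fix $K>z_{\alpha/2}^2$ and $\eta>0$, and let $d=\lceil100\log n\rceil$. There are laws of $X$ on the unit ball of $\R^d$, and a fixed Bernoulli response independent of $X$, such that for the Euclidean $K$-NN graph
\[
\liminf_{n\to\infty}\P\big(|\sqrt n\,T_n/\hat\sigma_n|>z_{\alpha/2}\big)\ge1-\eta .
\]
\item[(b)] For every $k\in(0,4)$ there is a law on $\R\times\R$ satisfying $H_0$, with $X$ uniform on $(0,1)$ and $\E|Y|^k<\infty$, such that for the $1$-NN graph neither $\Psi_n$ nor $\sqrt n\,T_n/\hat\sigma_n$ converges to $N(0,1)$.
\item[(c)] Let $Y\sim N(0,1)$ be independent of $X$. For every integer $m\ge2$ there is a sequence of $K$-out graphs with $n/K\to m$ and $\Delta/K^2\to m-1$ along which $\Psi_n$ does not converge to $N(0,1)$.
\end{enumerate}
\end{proposition}

At $\alpha=0.05$, part (a) covers every $K\ge4$. It does not contradict \cite{CNB}, where $d$ is fixed. In the same example, $\phi_{n,\lambda}$ has asymptotic size at most $\alpha$ for every $\lambda>0$, by Theorem \ref{thm:level}.

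\begin{thebibliography}{99}

\bibitem{AC} M. Azadkia and S. Chatterjee. A simple measure of conditional dependence. \emph{Ann. Statist.} 49 (2021).

\bibitem{BDMM} B. B. Bhattacharya, S. Das, S. Mukherjee, and S. Mukherjee. Fluctuations of quadratic chaos. arXiv:2203.02850.

\bibitem{CSHNW} J. C. Chao, N. R. Swanson, J. A. Hausman, W. K. Newey, and T. Woutersen. Asymptotic distribution of JIVE in a heteroskedastic IV regression with many instruments. \emph{Econometric Theory} 28 (2012).

\bibitem{CNB} A. Chatterjee, Z. Niu, and B. B. Bhattacharya. Conditional mean independence, global sensitivity analysis, and variable screening using nearest neighbor graphs. arXiv:2607.04692.

\bibitem{DGS} N. Deb, P. Ghosal, and B. Sen. Measuring association on topological spaces using kernels and geometric graphs. arXiv:2010.01768.

\bibitem{ES} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9 (1981).

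\bibitem{Mart} \emph{A graph based two-sample test using martingales}. Preprint, arXiv:2612.40900.

\bibitem{HB} C. C. Heyde and B. M. Brown. On the departure from normality of a certain class of martingales. \emph{Ann. Math. Statist.} 41 (1970).

\bibitem{HS} S. H\"ormann and D. Strenger. Azadkia--Chatterjee's dependence coefficient for infinite dimensional data. arXiv:2405.07732.

\bibitem{KP} H. H. Kelejian and I. R. Prucha. On the asymptotic distribution of the Moran $I$ test statistic with applications. \emph{J. Econometrics} 104 (2001).

\bibitem{KR} I. Kim and A. Ramdas. Dimension-agnostic inference using cross U-statistics. \emph{Bernoulli} 30 (2024).

\bibitem{LZLTZ} M. Liu, Q. Zhu, J. Liao, L. Tian, and D. Zhou. Graph-based testing of conditional mean independence with applications to large language model evaluation. arXiv:2611.01773.

\bibitem{LKSS} A. R. Lundborg, I. Kim, R. D. Shah, and R. J. Samworth. The projected covariance measure for assumption-lean variable significance testing. \emph{Ann. Statist.} 52 (2024).

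\bibitem{MB} D. W. Matula and L. L. Beck. Smallest-last ordering and clustering and graph coloring algorithms. \emph{J. ACM} 30 (1983).

\bibitem{PY} M. H. Pesaran and C. F. Yang. Estimation and inference in spatial models with dominant units. \emph{J. Econometrics} 221 (2021).

\bibitem{RNI} M. Radovanovi\'c, A. Nanopoulos, and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.} 11 (2010).

\bibitem{RV} M. Rudelson and R. Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} (2015).

\bibitem{SZ} X. Shao and J. Zhang. Martingale difference correlation and its use in high-dimensional variable screening. \emph{J. Amer. Statist. Assoc.} 109 (2014).

\bibitem{Stone} C. J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977).

\bibitem{ZC} Y. Zhu and H. Chen. Limiting distributions of graph-based test statistics on sparse and dense graphs. arXiv:2108.07446.

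\end{thebibliography}

\appendix

\section{A Conditional Normal Approximation}\label{app:core}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Subscripts list any parameters on which the constant may depend.

In this appendix the graph is deterministic. The statistics \eqref{eq:stat} are computed from independent mean zero vectors $Z_1,\ldots,Z_n$ with finite fourth moments, which need not be identically distributed. Put
\[
\Sigma_u=\E[Z_uZ_u^\top],\qquad s_u=\Tr\Sigma_u,\qquad \beta_{uv}=\Tr(\Sigma_u\Sigma_v)\in[0,s_us_v].
\]
We assume that
\begin{align}
&\sum_{u\in I}s_u\le1\quad\text{whenever }|I|\le K,\label{eq:A1}\\
&\E[\|Z_u\|^2Z_uZ_u^\top]\preceq\Sigma_u\quad\text{for all }u.\label{eq:A2}
\end{align}
Taking traces in \eqref{eq:A2} and averaging \eqref{eq:A1} over sets $I$ gives
\begin{align}\label{eq:basic}
\E\|Z_u\|^4\le s_u\le1,\quad \sum_vA_{uv}s_v\le1,\quad \sum_v\pi_vs_v\le1,\quad \sum_v|w_{uv}|s_v\le2,\quad K\sum_vs_v\le n .
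\end{align}
Let $\kappa_v=\sum_u|w_{uv}|s_u$. Call a number $h\ge1$ \emph{admissible} if
\begin{align}\label{eq:adm}
\sum_{v:\,\kappa_v>h}s_v\le h\qquad\text{and}\qquad \Theta:=\sum_{u,v}|w_{uv}|\,s_v\,\E\|Z_u\|^4\le h^2 .
\end{align}
Any number larger than an admissible one is admissible. Given $h$, the set of hubs is $H=\{v:\kappa_v>h\}$. Put $J=[n]\setminus H$, $\cH=\sigma(Z_v:v\in H)$, and
\[
S_u^\circ=\sum_{v\ne u}w_{uv}Z_v,\qquad M^\circ=\sum_{u\in J}Z_u^\top S_u^\circ,\qquad \cV=\E[(M^\circ)^2\mid\cH],\qquad Q^\circ=\sum_{u\in J}(S_u^\circ)^\top\Sigma_uS_u^\circ .
\]

\begin{proposition}\label{ppn:core}
Assume \eqref{eq:A1} and \eqref{eq:A2}, and let $h$ be admissible. For every $t>0$,
\begin{enumerate}
\item[(a)] $\sup_z|\P(\Psi_n\le z)-\Phi(z)|\le\P(\cV<th)+Ct^{-1/5}$;
\item[(b)] $\P\big(|M_n|>z_{\alpha/2}\max\{\hat V_n,th\}^{1/2}\big)\le\alpha+C_\alpha t^{-1/5}$;
\item[(c)] $\E|\hat V_n^{1/2}-\cV^{1/2}|\le C\sqrt h$;
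\item[(d)] $\cV+3\ge\E[Q^\circ\mid\cH]$.
\end{enumerate}
Here $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.
\end{proposition}

\begin{proof}
\emph{Step 1: negligible terms.} Define
\[
V^\circ=\sum_{u\in J}(Z_u^\top S_u^\circ)^2+\sum_{u,v\in J:\ u\lra v}(Z_u^\top Z_v)^2 .
\]
We first show that
\begin{align}\label{eq:step1}
\E|M_n-M^\circ|+\E|\hat V_n^{1/2}-(V^\circ)^{1/2}|\lesssim\sqrt h .
\end{align}
Since $\sum_uS_u=0$ and $S_u=S_u^\circ-\pi_uZ_u$,
\[
M_n-M^\circ=\sum_{u\in H}Z_u^\top S_u^\circ-\sum_u\pi_u\|Z_u\|^2 .
\]
The last sum has mean at most $1$. Products $Z_u^\top Z_v$ belonging to distinct unordered pairs are orthogonal. Hence the first sum has second moment at most twice
\begin{align}\label{eq:hubrows}
\sum_{u\in H}\E(Z_u^\top S_u^\circ)^2=\sum_{u\in H}\sum_{v\ne u}w_{uv}^2\beta_{uv}\le2\sum_{u\in H}s_u\le2h .
\end{align}

Next, regard $\hat V_n^{1/2}$ as a Euclidean norm and use the triangle inequality three times. Replacing each $\hat Z_u=Z_u-\bar Z$ by $Z_u$ changes the norm by at most
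\[
\|\bar Z\|\Big(\sum_u\|S_u\|^2+\sum_{u\lra v}(\|Z_u\|+\|Z_v\|+\|\bar Z\|)^2\Big)^{1/2}.
\]
Each vertex has at most $K$ mutual neighbors. By \eqref{eq:basic}, $\E\|\bar Z\|^2\le1/(nK)$ and the expression in parentheses has mean at most $11n$, so this change has mean $O(1)$. Replacing $S_u$ by $S_u^\circ$ then changes the norm by at most $\sum_u\pi_u\|Z_u\|^2$. Finally, we delete the terms of the first sum with $u\in H$, and the terms of the second sum with $u\in H$ or $v\in H$. By \eqref{eq:hubrows} and \eqref{eq:basic}, their total mean is at most $2h+2\sum_{u\in H}s_u\sum_vA_{uv}s_v\le4h$. This proves \eqref{eq:step1}.

\smallskip
\emph{Step 2: the numerator.} For $u\in J$ put $\ell_u=\sum_{v\in H}w_{uv}Z_v$, and let $\theta=\sum_{u\in J}\|\ell_u\|^4\,\E\|Z_u\|^4$. These variables are $\cH$-measurable. By independence and \eqref{eq:basic},
\[
\E\|\ell_u\|^4\le\sum_vw_{uv}^4\E\|Z_v\|^4+3\Big(\sum_vw_{uv}^2s_v\Big)^2\le7\sum_v|w_{uv}|s_v ,
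\]
so $\E\theta\le7h^2$. Given $\cH$, apply Lemma \ref{lem:clt} on $J$ with $c_{uv}=w_{uv}\one\{u\ne v\}$. Its column condition holds because $\kappa_v\le h$ for $v\in J$. On $\{\cV>0\}$ we obtain
\[
\rho:=\sup_z\big|\P(M^\circ\le z\cV^{1/2}\mid\cH)-\Phi(z)\big|\lesssim\Big(\frac h\cV+\frac\theta{\cV^2}\Big)^{1/5}.
\]
By Jensen's inequality, for $t\ge1$,
\begin{align}\label{eq:step2}
\E[\rho\,\one\{\cV\ge th\}]\lesssim t^{-1/5}.
\end{align}

\smallskip
\emph{Step 3: the denominator.} By orthogonality,
\[
\cV=\E[Q^\circ\mid\cH]+\sum_{u\ne v\in J}w_{uv}w_{vu}\beta_{uv},\qquad
\E[V^\circ\mid\cH]=\E[Q^\circ\mid\cH]+\sum_{u\ne v\in J}A_{uv}A_{vu}\beta_{uv}.
\]
Also, $|w_{uv}w_{vu}-A_{uv}A_{vu}|\le\pi_uA_{uv}+\pi_vA_{vu}+\pi_u\pi_v$. By \eqref{eq:basic}, each of these three terms has sum at most $1$ against $s_us_v$. Hence $|\cV-\E[V^\circ\mid\cH]|\le3$, which proves (d).

Given $\cH$, apply Lemma \ref{lem:moments} twice: once with the coefficients of Step 2, and once with $c_{uv}=A_{uv}A_{vu}$ and $\ell_u=0$. This gives $\Var(V^\circ\mid\cH)\lesssim h\,\E[V^\circ\mid\cH]+\theta$, and therefore
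\[
\E[(V^\circ-\cV)^2\mid\cH]\lesssim h(\cV+h)+\theta .
\]
For $x,y\ge0$ we have $|\sqrt x-\sqrt y|\le\sqrt h+|x-y|/\sqrt{y+h}$. It follows that
\[
\E\big((V^\circ)^{1/2}-\cV^{1/2}\big)^2\lesssim h+\E\theta/h\lesssim h.
\]
Together with \eqref{eq:step1}, this proves (c).

\smallskip
\emph{Step 4: the ratio.} We claim that for all $t>0$,
\begin{align}\label{eq:joint}
\sup_z\big|\P(\Psi_n\le z,\ \cV\ge th)-\Phi(z)\P(\cV\ge th)\big|\lesssim t^{-1/5}.
\end{align}
We may assume $t\ge1$. Let $R=|M_n-M^\circ|+|\hat V_n^{1/2}-\cV^{1/2}|$ and $\eta=t^{-1/4}/2$. Since $\E R\lesssim\sqrt h$, we have $\P(R>\eta\sqrt{th})\lesssim t^{-1/4}$. On the event $\{\cV\ge th,\ R\le\eta\sqrt{th}\}$,
\[
\frac{M^\circ}{\cV^{1/2}}\le z-\eta(1+|z|)\ \Longrightarrow\ \Psi_n\le z\ \Longrightarrow\ \frac{M^\circ}{\cV^{1/2}}\le z+\eta(1+|z|).
\]
As $\eta\le1/2$, we have $|\Phi(z\pm\eta(1+|z|))-\Phi(z)|\lesssim\eta$ uniformly in $z$. Thus \eqref{eq:step2} gives \eqref{eq:joint}, and (a) follows.

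For (b) we may again assume $t\ge1$. Write $z=z_{\alpha/2}$ and $t'=\alpha z^2t/4$. The event in (b) implies both $|\Psi_n|>z$ and $|M_n|>z\sqrt{th}$. By \eqref{eq:joint},
\[
\P(|\Psi_n|>z,\ \cV\ge t'h)\le\alpha\P(\cV\ge t'h)+C_\alpha t^{-1/5}.
\]
On $\{\cV<t'h\}$, Chebyshev's inequality gives $\P(|M^\circ|>z\sqrt{th}/2\mid\cH)\le\alpha$. Since $\P(R>z\sqrt{th}/2)\lesssim_\alpha t^{-1/2}$, we get
\[
\P(|M_n|>z\sqrt{th},\ \cV<t'h)\le\alpha\P(\cV<t'h)+C_\alpha t^{-1/2}.
\]
Adding the last two displays proves (b).
\end{proof}

\section{Proofs of Theorem \ref{thm:BE} and Corollary \ref{cor:clt}}\label{app:BE}

\subsection{Proof of Theorem \ref{thm:BE}}

All probabilities in this proof are conditional on $\cF_n$. We may assume $\Delta\ge K^2$. Taking traces in Assumption \ref{ass:cond} and using Jensen's inequality shows that the conditional second and fourth moments of $\|Y-\mu\|$ are at most $B$ and $B^2$. The vectors $Z_u=(Y_u-\mu)/\sqrt{BK}$ are independent and centered, with $s_u\le1/K$, and they satisfy \eqref{eq:A1} and \eqref{eq:A2}. By \eqref{eq:Delta} and \eqref{eq:basic},
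\[
\Theta\le\sum_v\kappa_vs_v\le2\Delta/K^2 .
\]
Hence $h=\sqrt{2\Delta}/K$ is admissible.

Let $t\ge1$ and $Q=\sum_uS_u^\top\Sigma_uS_u$, where $S_u$ is computed from the $Z_v$. By the triangle inequality, \eqref{eq:hubrows}, and the bound $\E\sum_u\pi_u^2Z_u^\top\Sigma_uZ_u\le1$, we have $\E|Q^{1/2}-(Q^\circ)^{1/2}|\lesssim\sqrt h$. On $\{\cV<th\}$, Proposition \ref{ppn:core}(d) and Markov's inequality give $\P(Q^\circ\le8th\mid\cH)\ge1/2$. Therefore
\[
\P(\cV<th)\le2\P(Q^\circ\le8th)\le2\P(Q\le16th)+Ct^{-1/2}.
\]
Let $\chi_v=e^\top(Y_v-\mu)$. Assumption \ref{ass:cond} gives $Q\ge\|W\chi\|^2/(B^3K^2)$. So $Q\le16th$ implies $\|W\chi\|^2\le32B^3\Delta t/h$. Lemma \ref{lem:smallball} now yields
\begin{align}\label{eq:Vsmall}
\P(\cV<th)\lesssim_Bt^{-1/2}+(t/h)^{1/2}+\big(\max_v\Delta_v/\Delta\big)^{1/2},
\end{align}
and the last term is absent under the density condition. Proposition \ref{ppn:core}(a) with $t=h^{5/7}$ completes the proof, because then $t^{-1/5}=(t/h)^{1/2}=h^{-1/7}\le(K^2/\Delta)^{1/14}$. \hfill$\Box$

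\subsection{Proof of Corollary \ref{cor:clt} and Remark \ref{rem:floor}}

If $\max_v\bar d_v\le(1-c)n$, then $\Delta\ge cnK$ and $\max_v\Delta_v/\Delta\le\max_v\bar d_v/(cnK)$. This proves (a), and it reduces (b) to the claim that $\max_v\bar d_v=o_P(n)$.

Let $r_u$ be the distance from $X_u$ to its $K$-th nearest neighbor. By separability, almost surely every ball around $X_1$ has positive mass. Since $K=o(n)$, it follows that $r_1\to0$ in probability. For $\eta>0$,
\[
\max_v\bar d_v\le\#\{u:r_u>\eta\}+\big(\#\{(u,u'):\operatorname{dist}(X_u,X_{u'})\le2\eta\}\big)^{1/2}.
\]
The first term is $o_P(n)$. The count in the second term has mean at most $n+n^2\P(\operatorname{dist}(X_1,X_2)\le2\eta)$. This probability tends to zero with $\eta$, because the law is atomless. The claim follows.

For Remark \ref{rem:floor}, take $t=\eta h$ in \eqref{eq:Vsmall}. In both cases of the corollary this gives $\limsup_n\P(\cV<\eta h^2)\lesssim_B\sqrt\eta$. By Proposition \ref{ppn:core}(c), we get $nK/\hat V_n=O_P(1)$ on the original scale. Each of the $nK$ summands of $F_n$ has conditional mean bounded in terms of $B$, so $F_n=O_P(nK)$. \hfill$\Box$

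\section{Proof of Theorem \ref{thm:level}}\label{app:level}

The test is invariant under translation and scaling, so let $\mu=0$ and $\E\|Y\|^2=1$. Write $\delta=\delta_n$, and let $r$ attain the minimum in \eqref{eq:delta}. Since $\E U\ge1$, we have $\delta\ge K/n$. We may assume $\delta^{1/11}\le1/2$. Define $\vep$ and $b>0$ by
\[
\vep=\delta^{5/11},\qquad b^4=\vep^2nK .
\]
Then $\vep\le1/2$ and $b^4\ge2\delta nK\ge2r$.

\smallskip
\emph{Step 1: a truncation that preserves $H_0$.} Let $\mu_u=\E[Y_u\one\{\|Y_u\|\le b\}\mid X_u]$ and $q_u=\|\mu_u\|/(b+\|\mu_u\|)\le1/2$. Toss a coin with success probability $q_u$ for each $u$, independently of each other and of the responses given $\cF_n$. Set $Y_u^*=-b\mu_u/\|\mu_u\|$ on success, and $Y_u^*=Y_u\one\{\|Y_u\|\le b\}$ otherwise. Given $\cF_n$, the vectors $Z_u=Y_u^*/b$ are independent and centered, and $\|Z_u\|\le1$. In particular, they satisfy \eqref{eq:A2}.

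Under $H_0$ we also have $\mu_u=-\E[Y_u\one\{\|Y_u\|>b\}\mid X_u]$. Hence, for $k\ge1$,
\[
q_ub^k\le b^{k-1}\|\mu_u\|\le\E[\|Y_u\|^k\one\{\|Y_u\|>b\}\mid X_u].
\]
It follows that $\E[\|Y_u^*\|^k\mid X_u]\le\E[\|Y_u\|^k\mid X_u]$. Since $U\le2(U-r)$ when $U>b^4$, it also follows that
\begin{align}\label{eq:trunc}
\P(Y_u^*\ne Y_u\text{ for some }u)\le\frac{2n}{b^4}\,\E[U\one\{U>b^4\}]\le\frac{4\delta}{\vep^2}.
\end{align}

\smallskip
\emph{Step 2: the choice of $h$.} Put $\nu_u=\E[\|Y_u\|^4\mid X_u]$. For $|I|\le K$,
\[
b^4\Big(\sum_{u\in I}s_u\Big)^2\le K\sum_{u\in I}\nu_u\le K\Big(rK+\sum_{u=1}^n(\nu_u-r)_+\Big).
\]
By Jensen's inequality the right side has mean at most $nK\delta$. Thus \eqref{eq:A1} holds outside an $\cF_n$-measurable event of probability at most $\delta/\vep^2$. We work where it holds. There, by \eqref{eq:basic},
\[
\Theta\le\Theta':=2b^{-4}\sum_u\nu_u,\qquad\text{and}\qquad\E\Theta'\le2B/\vep^2.
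\]
Let $h_0$ be the least $x\ge0$ such that $\sum_{v:\kappa_v>x}s_v\le x$. Letting $x\uparrow h_0$ shows that
\begin{align}\label{eq:hindex}
\sum_{v:\,\kappa_v\ge h_0}s_v\ge h_0 .
\end{align}
Put $h_1=\max\{h_0,1/\vep\}$ and $h=\max\{h_1,\sqrt{\Theta'}\}$. Then $h$ is admissible and $\cF_n$-measurable.

\smallskip
\emph{Step 3: the size of the floor.} We claim that, outside an event of probability $\lesssim_B\delta/\vep^2+\vep+1/n$,
\begin{align}\label{eq:floor}
Y_u^*=Y_u\ \text{ for all }u\qquad\text{and}\qquad b^{-4}F_n\ge h_1^2/48 .
\end{align}
By \eqref{eq:trunc} and Chebyshev's inequality, we may assume that $Y_u^*=Y_u$ for all $u$, that $\frac1n\sum_u\|Y_u\|^2\ge3/4$, and that $\|\bar Y\|^2\le1/4$. Then $\hat D\ge1/2$, so $b^{-4}F_n\ge1/(4\vep^2)$. This proves \eqref{eq:floor} when $h_0\le1/\vep$.

Suppose that $h_0>1/\vep\ge2$, and put $y_u=\|\hat Z_u\|^2+\hat D$. We have $\|Y_u\|^2\le2y_u$, $\sum_uy_u=2n\hat D$, and $\hat D\le y_u$. Therefore
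\[
\sum_{u,v}|w_{uv}|\|Y_u\|^2\|Y_v\|^2\le4\sum_{u,v}(A_{uv}+\pi_v)y_uy_v=4F_n+8\hat D\sum_{u\to v}y_v\le12F_n .
\]
Let $c_{uv}=|w_{uv}|h_0/\kappa_v$ if $u\ne v$ and $\kappa_v\ge h_0$, and let $c_{uv}=0$ otherwise. Since $c_{uv}\le|w_{uv}|$, the variable $F'=\sum_{u,v}c_{uv}\|Z_u\|^2\|Z_v\|^2$ satisfies $F'\le12b^{-4}F_n$ on the event under consideration.

It remains to bound $F'$ from below, given $\cF_n$ alone. By \eqref{eq:hindex},
\[
\E[F'\mid\cF_n]\ge(h_0-1)\sum_{v:\,\kappa_v\ge h_0}s_v\ge h_0^2/2 .
\]
Let $k_v=\sum_u(c_{uv}+c_{vu})s_u$, so that $k_v\le h_0+2$. The Efron--Stein inequality \eqref{eq:ES} and the bound $\E[\|Z_u\|^4\mid\cF_n]\le s_u$ give
\[
\Var(F'\mid\cF_n)\le\sum_vs_v(k_v^2+2k_v)\le2(h_0+4)\,\E[F'\mid\cF_n].
\]
By Chebyshev's inequality, $\P(F'<h_0^2/4\mid\cF_n)\lesssim1/h_0\le\vep$. This proves \eqref{eq:floor}.

\smallskip
\emph{Step 4: conclusion.} Let $t=\lambda h_1^2/(48h)$. If \eqref{eq:floor} holds and $\phi_{n,\lambda}=1$, then the event in Proposition \ref{ppn:core}(b) occurs for the statistics computed from the $Z_u$. Moreover,
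\[
1/t\le48\lambda^{-1}\big(\vep+\vep^2\sqrt{\Theta'}\big),
\]
and the right side has mean $\lesssim_B\vep/\lambda$. Applying the proposition given $\cF_n$, and then Jensen's inequality, we get
\[
\P(\phi_{n,\lambda}=1)-\alpha\lesssim_{\alpha,B}(\vep/\lambda)^{1/5}+\delta/\vep^2+\vep+1/n\lesssim\lambda^{-1/5}\delta^{1/11}.
\]
This completes the proof. \hfill$\Box$

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

For (a) and (b), rescale so that $\E\|Y-\mu\|^2=1$, and apply Steps 1 and 2 of Appendix \ref{app:level} to $Y_u-\mu$. Here $\delta\to0$, $\vep\to0$, $b^4\ge n^{1/11}\to\infty$, and $\delta/\vep^2\to0$. So, with probability tending to one, \eqref{eq:A1} holds and $bZ_u=Y_u-\mu$ for all $u$. By Lemma \ref{lem:geometry}, \eqref{eq:A1}, and \eqref{eq:basic},
\[
\kappa_v\le\sum_uA_{uv}s_u+\bar d_v/K\le2c_d.
\]
Hence $h=O_P(1/\vep)$. For large $n$ the set $H$ is empty, and $\cV$ is $\cF_n$-measurable.

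Choose $a$ so large that $\Lambda(x)=\E[(Y-\mu)(Y-\mu)^\top\one\{\|Y-\mu\|\le a\}\mid X=x]$ satisfies $\gamma:=\E\Tr(\Lambda(X)^2)>0$. Once $b\ge a$, we have $\Sigma_u\succeq\Lambda(X_u)/(2b^2)$, because $q_u\le1/2$. By Lemma \ref{lem:geometry} and the law of large numbers,
\begin{align}\label{eq:lower}
\sum_{u\to v}\beta_{uv}\ge\frac1{4b^4}\sum_{u\to v}\Tr\big(\Lambda(X_u)\Lambda(X_v)\big)=\frac{\gamma+o_P(1)}{4\vep^2}.
\end{align}

\subsection{Proof of (a)}

For large $n$ all $\pi_v$ are at most $1/2$. Proposition \ref{ppn:core}(d) then gives
\[
\cV+3\ge\sum_{u\ne v}w_{uv}^2\beta_{uv}\ge\frac14\sum_{u\to v}\beta_{uv}.
\]
By \eqref{eq:lower}, $\cV/h\to\infty$ in probability. Proposition \ref{ppn:core}(a), applied given $\cF_n$ with $t=\cV/h$, shows that $\Psi_n\dto N(0,1)$. Part (c) of that proposition shows that, on the original scale, $\hat V_n\ge\gamma nK/32$ with probability tending to one. On the other hand, $F_n\le c_dK\sum_u(\|\hat Z_u\|^2+\hat D)^2$, and this sum divided by $n$ converges in probability to a finite constant. Hence $\P(\hat V_n\ge\lambda_0F_n)\to1$ for some $\lambda_0>0$. \hfill$\Box$

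\subsection{Proof of (b)}

Put $\ell_u=(\bar d_u-K)\mu/b$. When $bZ_u=Y_u-\mu$ for all $u$, expanding \eqref{eq:Tn} gives
\[
b^{-2}nKT_n=N-\frac K{n-1}\sum_{u\ne v}Z_u^\top Z_v,\qquad\text{where}\quad N=\sum_uZ_u^\top\ell_u+\sum_{u\to v}Z_u^\top Z_v .
\]
By \eqref{eq:basic}, the subtracted term has conditional second moment at most $8$. The conditional variance of $N$ is
\[
\tau^2=\sum_u\ell_u^\top\Sigma_u\ell_u+\sum_{u\to v}\beta_{uv}+\sum_{u\lra v}\beta_{uv},
\]
and \eqref{eq:lower} gives $1/\tau^2=O_P(\vep^2)$. Since $K=o(\sqrt n)$,
\[
\theta:=\sum_u\|\ell_u\|^4\,\E[\|Z_u\|^4\mid\cF_n]=O_P(nK^4/b^8)=O_P\big(K^2/(n\vep^4)\big)=o_P(\tau^4).
\]
Lemma \ref{lem:clt} with $c_{uv}=A_{uv}$ therefore gives $N/\tau\dto N(0,1)$.

Now let $V'=\sum_u(Z_u^\top\ell_u)^2+\sum_{u\to v}(Z_u^\top Z_v)^2+\sum_{u\lra v}(Z_u^\top Z_v)^2$. Its conditional mean is $\tau^2$. By Lemma \ref{lem:moments}, applied to each of the three sums, its conditional variance is $\lesssim h\tau^2+\theta$. So $V'/\tau^2\to1$ in probability. Finally, when $bZ_u=Y_u-\mu$ for all $u$, the quantity $b^4V'$ is the right side of \eqref{eq:sigman} with $\bar Y$ replaced by $\mu$. The triangle inequality and $\bar d_u\le c_dK$ give
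\[
\big|(nK^2\hat\sigma_n^2)^{1/2}-b^2(V')^{1/2}\big|=\|\bar Y-\mu\|\,O_P(K\sqrt n)=O_P(K).
\]
This is $o_P(b^2\tau)$, because $1/(b^2\tau)=O_P((nK)^{-1/2})$. \hfill$\Box$

\subsection{Proof of (c)}

Let $\mu=0$ and $g(x)=\E[Y\mid X=x]$. Since $\bar d_v\le c_dK$,
\[
M_n=\sum_{u\to v}Y_u^\top Y_v-\bar Y^\top\sum_v\bar d_vY_v=\sum_{u\to v}Y_u^\top Y_v+o_P(nK).
\]
We claim that $(nK)^{-1}\sum_{u\to v}Y_u^\top Y_v\to\E\|g(X)\|^2$ in probability. For any two square integrable functions $f_1,f_2$ of the response, the Cauchy--Schwarz inequality gives
\[
\frac1{nK}\,\E\sum_{u\to v}|f_1(Y_u)^\top f_2(Y_v)|\le\big(c_d\,\E\|f_1(Y)\|^2\,\E\|f_2(Y)\|^2\big)^{1/2}.
\]
By truncation, it therefore suffices to prove the claim for bounded $Y$, not necessarily centered. In that case the mean given $\cF_n$ is $(nK)^{-1}\sum_{u\to v}g(X_u)^\top g(X_v)$, which has the stated limit by Lemma \ref{lem:geometry}. The variance given $\cF_n$ is $O(1/n)$ by \eqref{eq:ES}. This proves the claim.

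The limit is positive when $H_0$ fails. Since $\|S_u\|\le2K\max_v\|\hat Z_v\|$ and $\max_v\|\hat Z_v\|^2=o_P(n)$,
\[
\hat V_n+F_n\lesssim K^2\max_v\|\hat Z_v\|^2\sum_u\|\hat Z_u\|^2=o_P(n^2K^2).
\]
Hence $M_n/\max\{\hat V_n,F_n\}^{1/2}\to\infty$ in probability. \hfill$\Box$

\section{Proof of Proposition \ref{ppn:sharp}}\label{app:sharp}

(a) Choose $m$ with $\P(\mathrm{Poisson}(m)\le K)\le\eta/2$, and then $q\in(0,1)$ with $mq\le\eta/2$. Let $Y\sim\mathrm{Bernoulli}(q)$. Let $X=R\,\Xi$, where $\Xi$ is uniform on the unit sphere and, independently, $R=1/10$ with probability $m/n$ and $R=1$ otherwise. Call an observation inner if $R=1/10$, and outer otherwise. The standard bound for spherical caps gives $\P(\Xi_1^\top\Xi_2>1/4)\le e^{-d/32}\le n^{-3}$. So, with probability at least $1-\eta-o(1)$, we have $\Xi_u^\top\Xi_v\le1/4$ for all $u\ne v$, there are at least $K+1$ inner points, and all inner points have response $0$.

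On this event, two outer points are at distance at least $\sqrt{3/2}$, an inner and an outer point are at distance between $0.9$ and $1.1$, and two inner points are at distance at most $0.2$. Thus every edge ends at an inner point. The first sum in \eqref{eq:Tn} vanishes, so $nKT_n=-nK(q^2+o_P(1))$. Outer points have in-degree zero and inner points have $\hat Z_u=-\bar Y$. Since $\sum_u\bar d_u^2\le n^2K$, \eqref{eq:sigman} gives
\[
nK^2\hat\sigma_n^2\le\bar Y^4\sum_u\bar d_u^2+O(n)\le n^2K(q^4+o_P(1)).
\]
Therefore $|\sqrt n\,T_n/\hat\sigma_n|\ge\sqrt K-o_P(1)$ on this event, and $\sqrt K>z_{\alpha/2}$.

\smallskip
(b) Choose $a\in(1/4,1/2)$ with $ak<1$, and let $Y=\xi X^{-a}$, where $\xi$ is an independent random sign. The undirected graph underlying the $1$-NN graph is a forest. So, given the covariates, the products $\xi_f=\xi_u\xi_v$ over its edges $f=\{u,v\}$ are independent random signs. With $c_f=(A_{uv}+A_{vu})(X_uX_v)^{-a}$, put
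\[
L=\sum_{u\to v}Y_uY_v=\sum_fc_f\xi_f,\qquad \tau^2=\sum_fc_f^2 .
\]
Since $\E Y^2<\infty$ and $\bar d_v\le2$, both $\bar Y$ and $\sum_v\pi_vY_v$ are $O_P(n^{-1/2})$. It follows that $M_n$ and $nT_n$ equal $L+O_P(1)$. By the triangle inequality, $\hat V_n^{1/2}$ and $\sqrt n\,\hat\sigma_n$ equal $\tau+O_P(1)$.

The edge leaving the smallest covariate gives $\max_fc_f^2\ge X_{(2)}^{-4a}$, where the second order statistic satisfies $nX_{(2)}=O_P(1)$. In particular $\tau\to\infty$ in probability, and both statistics equal $L/\tau+o_P(1)$. Since $4a>1$, we also have $\tau^2\lesssim\sum_uX_u^{-4a}=O_P(n^{4a})$. Hence $\tau^2/\max_fc_f^2=O_P(1)$, and
\[
\limsup_n\E(L/\tau)^4=3-2\liminf_n\E\Big[\tau^{-4}\sum_fc_f^4\Big]<3 .
\]
The sixth moments of $L/\tau$ are bounded by Khintchine's inequality. Convergence to $N(0,1)$ would therefore force the fourth moments to tend to $3$, a contradiction.

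\smallskip
(c) Let $n=m(K+1)$, and take $m$ disjoint complete directed graphs on $K+1$ vertices. Then $\Delta=nK(1-K/n)$, so $\Delta/K^2\to m-1$. Completing the square in each component gives $M_n\ge-\sum_u\hat Z_u^2=-n(1+o_P(1))$. Also, $\hat V_n\ge\sum_{u\lra v}\hat Z_u^2\hat Z_v^2=(1+o_P(1))n^2/m$. Thus $\P(\Psi_n\le-\sqrt m-1)\to0$, which rules out a normal limit. \hfill$\Box$

\section{Technical Lemmas}\label{app:tech}

We use the Efron--Stein inequality \cite{ES} in the following form. If $f$ is a function of independent vectors $Z_1,\ldots,Z_n$, and $f_v$ is the same function with $Z_v$ set to zero, then
\begin{align}\label{eq:ES}
\Var f\le\sum_v\E(f-f_v)^2 .
\end{align}

In the first two lemmas, $(Z_u)_{u\in J}$ are independent centered vectors satisfying \eqref{eq:A2}, and $h\ge1$. The vectors $\ell_u\in\R^p$ and the real numbers $c_{uv}$ are deterministic, with $c_{uu}=0$. We write
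\[
\zeta_{uv}=c_{uv}Z_u^\top Z_v,\qquad \xi_u=Z_u^\top\ell_u+\sum_v\zeta_{uv},\qquad \theta=\sum_u\|\ell_u\|^4\,\E\|Z_u\|^4 .
\]

\begin{lemma}\label{lem:moments}
Suppose that $|c_{uv}|\le2$, $\sum_v|c_{uv}|s_v\le4$, and $\sum_u|c_{uv}|s_u\le3h$ for all indices. Let
\[
\Gamma=\sum_u\E\xi_u^2=\sum_u\ell_u^\top\Sigma_u\ell_u+\sum_{u,v}c_{uv}^2\beta_{uv}.
\]
Then
\[
\sum_u\E\xi_u^4+\Var\Big(\sum_u\xi_u^2\Big)+\Var\Big(\sum_{u,v}\zeta_{uv}^2\Big)\lesssim h\Gamma+\theta .
\]
\end{lemma}

\begin{proof}
Given $Z_u$, the variables $(\zeta_{uv})_v$ are independent and centered. By \eqref{eq:A2} and the bound $\sum_vc_{uv}^2Z_u^\top\Sigma_vZ_u\le8\|Z_u\|^2$,
\[
\E\Big[\Big(\sum_v\zeta_{uv}\Big)^4\,\Big|\,Z_u\Big]\le\sum_v\E[\zeta_{uv}^4\mid Z_u]+3\Big(\sum_vc_{uv}^2Z_u^\top\Sigma_vZ_u\Big)^2\le28\|Z_u\|^2\sum_vc_{uv}^2Z_u^\top\Sigma_vZ_u .
\]
By \eqref{eq:A2} again, the right side has mean at most $28\sum_vc_{uv}^2\beta_{uv}$. Hence
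\begin{align}\label{eq:fourth}
\sum_u\E\xi_u^4\lesssim\Gamma+\theta .
\end{align}

Next, let $f$ be a linear combination of variables $Z_u^\top x$, with $x\in\R^p$, and $Z_u^\top Z_v$, with $u\ne v$. We claim that for weights $a_j\ge0$,
\begin{align}\label{eq:weight}
\E\Big[f^2\sum_ja_j\|Z_j\|^2\Big]\le\Big(2\sum_ja_js_j+4\max_ja_j\Big)\E f^2 .
\end{align}
Write $f=f_j+Z_j^\top g_j$, where $f_j$ and $g_j$ do not involve $Z_j$. By \eqref{eq:A2},
\[
\E[f^2\|Z_j\|^2]\le2s_j\E f_j^2+2\E(Z_j^\top g_j)^2.
\]
Terms of $f$ that involve different sets of indices are orthogonal, and each term involves at most two indices. So $\E f_j^2\le\E f^2$ and $\sum_j\E(Z_j^\top g_j)^2\le2\E f^2$. This proves \eqref{eq:weight}.

Fix $v$. Using $\zeta_{jv}^2\le c_{jv}^2\|Z_j\|^2\|Z_v\|^2$, then \eqref{eq:A2} for $Z_v$, and then \eqref{eq:weight}, we get
\begin{align}\label{eq:column}
\E\Big(\sum_u\zeta_{uv}^2\Big)^2\le\sum_u\E\Big[\zeta_{uv}^2\sum_jc_{jv}^2\|Z_j\|^2\Big]\lesssim h\sum_u\E\zeta_{uv}^2 .
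\end{align}
The same bound holds with $\zeta_{vu}$ in place of $\zeta_{uv}$. Thus \eqref{eq:ES} gives $\Var(\sum_{u,v}\zeta_{uv}^2)\lesssim h\Gamma$.

Finally, setting $Z_v$ to zero decreases $\sum_u\xi_u^2$ by
\[
\xi_v^2+\sum_u\zeta_{uv}^2+2\sum_{u\ne v}\zeta_{uv}(\xi_u-\zeta_{uv}).
\]
The first two terms are controlled by \eqref{eq:fourth} and \eqref{eq:column}. For $u\ne v$, the variable $\xi_u-\zeta_{uv}$ does not involve $Z_v$ and has second moment at most $\E\xi_u^2$. By the Cauchy--Schwarz inequality and \eqref{eq:weight},
\[
\E\Big(\sum_{u\ne v}\zeta_{uv}(\xi_u-\zeta_{uv})\Big)^2\le s_v\sum_u|c_{uv}|\,\E\Big[(\xi_u-\zeta_{uv})^2\sum_j|c_{jv}|\|Z_j\|^2\Big]\lesssim hs_v\sum_u|c_{uv}|\,\E\xi_u^2 .
\]
By the row condition, the sum of the right side over $v$ is at most $4h\Gamma$. Now \eqref{eq:ES} completes the proof.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose that $|c_{uv}|\le1$, $\sum_v|c_{uv}|s_v\le2$, and $\sum_u|c_{uv}|s_u\le h$ for all indices. Let $N=\sum_u\xi_u$, and suppose that $\tau^2=\E N^2>0$. Then
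\[
\sup_z|\P(N\le z\tau)-\Phi(z)|\lesssim\Big(\frac h{\tau^2}+\frac\theta{\tau^4}\Big)^{1/5}.
\]
\end{lemma}

\begin{proof}
Discard the indices with $s_u=0$. We use a weighted form of the smallest-last ordering of a graph \cite{MB}. For every nonempty $I\subseteq J$,
\[
\sum_{u\in I}s_u\sum_{v\in I}(|c_{uv}|+|c_{vu}|)s_v\le4\sum_{u\in I}s_u ,
\]
so the inner sum is at most $4$ for some $u\in I$. Starting from $I=J$, place such an index last, remove it, and repeat. This defines an order $\prec$ for which $c'_{uv}=(c_{uv}+c_{vu})\one\{v\prec u\}$ satisfies the hypotheses of Lemma \ref{lem:moments}. The corresponding variables $\xi'_u$ are martingale differences in this order, and their sum is $N$. In particular, $\sum_u\E(\xi_u')^2=\tau^2$.

Let $\langle N\rangle$ be the sum of the conditional variances of the $\xi'_u$ given the past. The inequality of Heyde and Brown \cite{HB}, valid for any martingale with finite fourth moments, states that
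\[
\sup_z|\P(N\le z\tau)-\Phi(z)|\lesssim\tau^{-4/5}\Big(\sum_u\E(\xi_u')^4+\E(\langle N\rangle-\tau^2)^2\Big)^{1/5}.
\]
The difference $\sum_u(\xi'_u)^2-\langle N\rangle$ is a sum of martingale differences, with second moment at most $\sum_u\E(\xi_u')^4$. By Lemma \ref{lem:moments}, the expression in parentheses is therefore $\lesssim h\tau^2+\theta$.
\end{proof}

\begin{lemma}\label{lem:smallball}
Let $\chi_1,\ldots,\chi_n$ be independent centered real variables with $\E\chi_v^2\ge1/B$ and $\E\chi_v^4\le B^2$. Let $W$ be a matrix with squared column norms $\Delta_v$, and suppose that $\Delta=\sum_v\Delta_v>0$. For $r>0$,
\[
\P\big(\|W\chi\|\le r\sqrt\Delta\big)\lesssim_Br+\big(\max_v\Delta_v/\Delta\big)^{1/2}.
\]
If each $\chi_v$ has a density bounded by $B$, the second term can be omitted.
\end{lemma}

\begin{proof}
Let $G$ be an independent standard Gaussian vector and $a=W^\top G$, so that $a_v\sim N(0,\Delta_v)$. Then $\E\|a\|^2=\Delta$ and $\E\|a\|^4\le3\Delta^2$. The Paley--Zygmund inequality gives $\P(\|a\|^2\ge\Delta/2)\ge1/12$. For any fixed $\chi$ with $\|W\chi\|\le r\sqrt\Delta$, Chebyshev's inequality gives $\P(|a^\top\chi|>5r\sqrt\Delta)\le1/25$. Hence
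\[
\P\big(\|W\chi\|\le r\sqrt\Delta\big)\le24\,\P\big(|a^\top\chi|\le5r\sqrt\Delta,\ \|a\|^2\ge\Delta/2\big).
\]
Now condition on $a$, with $\|a\|^2\ge\Delta/2$. By the classical Berry--Esseen theorem, the conditional probability that $|a^\top\chi|\le5r\sqrt\Delta$ is $\lesssim_Br+\Delta^{-3/2}\sum_v|a_v|^3$. Since $\E\sum_v|a_v|^3\lesssim\Delta\max_v\Delta_v^{1/2}$, the first claim follows.

For the second claim we use \cite[Theorem 1.2]{RV}, which combines results of Rogozin and Ball: if independent real variables $\chi_v$ have densities bounded by $B$, then $a^\top\chi$ has a density bounded by $\sqrt2B/\|a\|$. The conditional probability above is then $\lesssim_Br$.
\end{proof}

The last lemma is essentially due to Stone \cite{Stone}. We include the argument because of the tie-breaking rule.

\begin{lemma}\label{lem:geometry}
For the graph of Theorem \ref{thm:fixed}, almost surely $\max_v\bar d_v\le c_dK$, where the integer $c_d$ depends only on $d$. Moreover, for every bounded measurable function $f$ from $\R^d$ to a Euclidean space,
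\[
\frac1{nK}\,\E\sum_{u\to v}\|f(X_u)-f(X_v)\|\to0 .
\]
\end{lemma}

\begin{proof}
At most $2K$ in-neighbors of $v$ are located at $X_v$, since at most $K$ of them have marks on each side of $\omega_v$. Cover $\R^d\setminus\{X_v\}$ by finitely many cones with apex $X_v$ and angular diameter less than $\pi/3$. In one cone, let $u$ be an in-neighbor of $v$ farthest from $X_v$. Every other in-neighbor in that cone is strictly closer to $X_u$ than $X_v$ is. So the cone contains at most $K$ in-neighbors, which proves the degree bound.

For bounded uniformly continuous $f$, the limit holds because the distance to the $K$-th nearest neighbor tends to zero in probability, as in Appendix \ref{app:BE}. For any $f$, the degree bound shows that the displayed quantity is at most $(1+c_d)\E\|f(X)\|$. The general case follows by approximation in $L^1$.
\end{proof}

\end{document}
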